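# Maximum Probabilistic All-or-Nothing Paths in Acyclic Graphs: Approximation in $\tilde O(m/\sqrt{\epsilon})$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the maximum probabilistic all-or-nothing path problem, the value of a path is its total profit multiplied by the probability that all of its independently failing arcs succeed. For acyclic graphs with $n$ vertices, $m$ arcs and nonnegative profits, Goldberg and Poss gave a strongly polynomial scheme that finds a $(1-\epsilon)$-approximate path in $O(\epsilon^{-1}m^2n\log n)$ time. In the same setting, we give a deterministic scheme that uses $O(m\log^2m+\epsilon^{-1/2}m\log m\log(1/\epsilon))$ arithmetic operations. The bound is nearly linear in the size of the graph, does not depend on the numerical data, and halves the exponent of $1/\epsilon$. The scheme rests on a dynamic program that compresses its value functions after every arc, with a total error that is only $O(\log^2m)$ times the error allowed in one compression.

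**Keywords:** networks, dynamic programming, reliability, piecewise linear approximation, FPTAS

## 1 Introduction

A series system yields a return only if every one of its components works, so its designer must weigh the profit of each component against the risk that it adds. Goldberg and Rudolf (2017) studied this trade-off for unconstrained subsets of items and proved that maximizing the expected profit is NP-hard. Goldberg and Poss (2020) extended the model to network paths, with applications to series-connected generators and to the subcontracting of critical project activities. In general graphs their problem contains the longest path problem. Their approximation results, like ours, concern directed acyclic graphs (DAGs).

Goldberg and Poss obtained a strongly polynomial, fully polynomial time approximation scheme (FPTAS) with running time $O(\epsilon^{-1}m^2n\log n)$. They also gave the data-dependent bounds $O(\epsilon^{-1}mn\log(nc_{\max}/c_{\min}))$ and $O(\epsilon^{-1}mn^2\log(1/p_{\min}))$, where $c$ and $p$ denote profits and probabilities. We are not aware of a faster published scheme for this problem.

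The closely related restricted shortest path problem, in which two additive criteria are to be kept small, has seen more progress. The bound $\tilde O(mn/\epsilon)$ of Lorenz and Raz (2001), which builds on Hassin (1992), stood for two decades in directed graphs. (The notation $\tilde O$ suppresses logarithmic factors.) Allowing an error in both criteria, Ashvinkumar et al. (2025) improved the dependence on the graph size. Ashvinkumar (2026) then reached $\tilde O(m\log(nW)/\epsilon^9)$, where $W$ is the aspect ratio of the lengths. The exponent of $1/\epsilon$ is not optimized in that work, but its method tracks each criterion by a Poisson clock with $\Theta(\epsilon^{-2})$ states. By a different method, we obtain a nearly linear bound for all-or-nothing paths in DAGs while storing only $\tilde O(\epsilon^{-1/2})$ numbers per value function.

Two earlier ideas lie behind the method. First, a concave function with bounded slopes on a bounded interval is approximated within $\epsilon$ by $O(\epsilon^{-1/2})$ linear pieces; see, for example, Rote (1992). Compressing value functions is a standard device in approximate dynamic programming (DP); see Halman and Nannicini (2018). The usual analysis, however, adds up the errors of all stages, so the number of pieces grows polynomially with the number of stages. Second, for subset sum, Kellerer et al. (2003) trim their lists in such a way that errors do not add up; see also Bringmann and Nakos (2021).

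Our contribution is a compression rule with a similar property for value functions that are neither convex nor concave. Points and local maxima of a value function receive one of $O(\log m)$ ranks, determined by the divisibility of slopes by powers of two. Apart from a negligible term, an error is incurred only when a rank strictly increases.

Section 2 states the problem. Section 3 develops the compressed DP for an integer auxiliary problem. Section 4 bounds the optimal value and splits the graph according to the success probability of an optimal path. Section 5 combines these into the FPTAS (Theorem 1) and relates its running time to subset sum.

## 2 Problem Definition

Let $G=(V,E)$ be a DAG with $n$ vertices, $m\ge2$ arcs, a source $s$ and a sink $t$. Parallel arcs are allowed. Arc $e$ has an integer profit $c_e\ge0$ and a rational success probability $p_e\in[0,1]$. For a path $\pi$ write
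$$C(\pi)=\sum_{e\in\pi}c_e,\qquad P(\pi)=\prod_{e\in\pi}p_e,\qquad z(\pi)=C(\pi)P(\pi).$$
The problem is to find an $s$–$t$ path that attains
$$z^*=\max\{z(\pi):\pi\text{ is an }s\text{–}t\text{ path}\}.\tag{1}$$

Delete the arcs of probability zero, and then everything that lies on no $s$–$t$ path. If no positive profit remains, every original $s$–$t$ path is optimal. We therefore assume $z^*>0$ and $n\le m+1$. Fix an optimal path $\pi^*$, and let $C^*=C(\pi^*)$ and $P^*=P(\pi^*)$. Throughout, $0<\epsilon\le1/2$.

Running times count the four arithmetic operations, comparisons, rounding to an integer and memory accesses at unit cost. All numbers that we compute have polynomial encoding length.

## 3 Dynamic Programming

The logarithm of $z(\pi)$ is a concave function of one additive quantity plus a second additive quantity. This section treats an integer problem of that form.

Fix positive integers $k,N,w,L$, and put $B=2^k$ and $R=N+L/w$. A *profile* is a function $U:\{-1,0,1,\dots\}\to\mathbb Z$ whose slopes $\Delta U(x)=U(x+1)-U(x)$ lie in $[0,NB]$ and vanish for $x\ge L$. We call $\Delta U(x)$ the slope of the *step* from $x$ to $x+1$. A *piece* is a maximal run of steps of equal slope, and a profile is stored as the list of its pieces. Intervals of arguments always consist of integers.

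Let $\phi$ be a concave profile with $O(N)$ pieces in which each of $0,B,\dots,NB$ is the slope of at least $w$ steps. We call such a profile *admissible*. Then
$$\text{the slopes of any }w\text{ consecutive steps of }\phi\text{ differ by at most }B.\tag{2}$$
Indeed, a multiple of $B$ lies strictly between any two slopes that differ by more than $B$, and its $w$ steps separate them.

The auxiliary problem is given by a DAG with at most $B$ arcs in which every vertex can reach the sink. Each arc carries integers $\bar c_e\ge0$ and $\omega_e$. The goal is to maximize
$$\Phi(\pi)=\phi(\bar c(\pi))+\omega(\pi)\tag{3}$$
over source–sink paths, where $\bar c(\pi)$ and $\omega(\pi)$ are sums over $\pi$.

A *translate* is a function $x\mapsto\phi(x+c)+\omega$ with integers $c\ge0$ and $\omega$. A path $\pi$ defines the translate $g_\pi(x)=\phi(x+\bar c(\pi))+\omega(\pi)$. At each vertex $v$, the DP approximates the maximum of $g_\pi$ over all paths from $v$ to the sink.

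**Features, ranks and witnesses.** For an integer $\lambda$, let $\nu(\lambda)$ be the largest $i\le k$ such that $2^i$ divides $\lambda$. A profile $U$ has two kinds of *features*.

* A *$\lambda$-peak*, for an integer $\lambda$, is an interval $[x,y]$ with $0\le x\le y$ whose steps all have slope $\lambda$ and which satisfies $\Delta U(x-1)>\lambda>\Delta U(y)$. Its length is $y-x$ and its *rank* is $k-\nu(\lambda)$. A one-point interval can be a peak for several values of $\lambda$, and these are distinct features.
* A *point* is an integer $x\ge0$. It is *concave* if $\Delta U(x-1)>\Delta U(x)$, and then its rank is $k+1$. Otherwise its rank is
$$k+2+\max\{\nu(\lambda):\lambda\in\mathbb Z,\ \Delta U(x-1)\le\lambda\le\Delta U(x)\}.$$

All ranks lie in $[0,2k+2]$. Divisibility lowers the rank of a peak but raises the rank of a point. Both endpoints of a peak are concave points.

A translate $g$ *$r$-fits* $U$ at a point $x$ if
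$$g(x)\ge U(x)-r(r+2)Bw,\quad \Delta g(x-1)\ge\Delta U(x-1)-2rB,\quad \Delta g(x)\le\Delta U(x)+2rB.\tag{4}$$
These conditions weaken as $r$ grows. A *witness* for a feature of rank $r$ is a translate that $r$-fits $U$ at some point of the feature. The profile $U$ is *sound* for a family $\mathcal G$ of translates if

* **(S1)** every $\lambda$-peak with $B\mid\lambda$ has length at least $w$, and
* **(S2)** every feature has a witness in $\mathcal G$.

Condition (S1) will control the running time, and (S2) the error. The profile $\phi$ is sound for $\{\phi\}$.

A feature $f$ of $U$ is a *parent* of a feature $f'$ of $U'$ if every witness for $f$ is also a witness for $f'$. We maintain (S2) by exhibiting parents. The first lemma supplies them where a new profile touches an old one from above.

**Lemma 1.** *Let $U$ and $U'$ be profiles.*

*(i) Suppose that $U'(x)=U(x)$ and $U'(x\pm1)\ge U(x\pm1)$ at a point $x$. Then the rank of $x$ in $U'$ is at least its rank in $U$, and a translate that $r$-fits $U$ at $x$ also $r$-fits $U'$ at $x$. In particular, the point $x$ of $U$ is a parent of the point $x$ of $U'$.*

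*(ii) Suppose that $[x,y]$ is a $\lambda$-peak of $U'$, that $U'\ge U$ on $[x-1,y+1]$, and that $U'=U$ somewhere in $[x,y]$. Then $[x,y]$ contains a $\lambda$-peak of $U$ that is its parent.*

*Proof.* (i) We have $\Delta U'(x-1)\le\Delta U(x-1)$ and $\Delta U'(x)\ge\Delta U(x)$, so (4) carries over. If $x$ is concave in $U$, it has the least rank that a point can have. Otherwise the interval of slopes that defines its rank can only grow.

(ii) Let $[x',y']$ be a maximal subinterval of $[x,y]$ on which $U=U'$, and let $\ell$ be the line of slope $\lambda$ through the peak. Then $U<\ell$ at $x'-1$ and at $y'+1$. Inside $[x,y]$ this follows from maximality, and at $x-1$ and $y+1$ it follows from $U\le U'<\ell$. Hence $[x',y']$ is a $\lambda$-peak of $U$. It has the same rank as $[x,y]$, and (i) applies at each of its points. □

We call the features of $U'$ covered by Lemma 1 *inherited*. If $U$ is sound, an inherited peak satisfies (S1), because it contains its parent.

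**Lemma 2.** *If $U$ is sound for $\mathcal G$, and $c\ge0$ and $\omega$ are integers, then $U(\cdot+c)+\omega$ is sound for $\{g(\cdot+c)+\omega:g\in\mathcal G\}$. If $U_1$ and $U_2$ are sound for $\mathcal G_1$ and $\mathcal G_2$, then $\max\{U_1,U_2\}$ is sound for $\mathcal G_1\cup\mathcal G_2$.*

*Proof.* Each feature of the shifted profile is a shifted feature of $U$ with the same rank. Each slope of the maximum lies between the corresponding slopes of $U_1$ and $U_2$, so the maximum is a profile. Each of its features is inherited from any $U_i$ that attains the maximum at a point of the feature. □

**Cells.** A *band* is an interval of slopes $[jB,(j+1)B]$ with $0\le j<N$. A *cell* of $U$ is an interval $[a,b]\subseteq[-1,L]$ with $1\le b-a\le w$ whose steps all have slopes in one band.

**Lemma 3.** *If $U$ satisfies (S1), the steps of $[-1,L]$ can be partitioned into $O(R)$ cells, in time linear in $R$ plus the number of pieces of $U$.*

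*Proof.* Scan the steps from left to right, starting with a band that contains the first slope. When a slope falls outside the current band, open a new block and move to the nearest band that contains this slope.

A downward move from band $j$ leads to band $j-1$, since otherwise $U$ would have a $(j-1)B$-peak of length zero.

Consider a block with band $j$, other than the first block, that is followed by a downward move. If the block was entered from below, its first slope exceeds $jB$. If it was entered from above, the slope just before it exceeds $jB$. All slopes of the block are at least $jB$, and the next slope is smaller. The block therefore contains a $jB$-peak, and by (S1) it has at least $w$ steps.

Thus there are at most $1+(L+1)/w$ downward moves. The number of upward moves exceeds this by at most $N$. Cutting the blocks into parts of at most $w$ steps gives $O(R)$ cells. The scan can be carried out piece by piece. □

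Within a cell, a translate that fits at one point fits at every other point, at the cost of one rank.

**Lemma 4.** *Let $[a,b]$ be a cell of both $U$ and $U'$, with the same band and with $U'(a)=U(a)$. If $g$ $r$-fits $U$ at some $x\in(a,b)$, then $g$ $(r+1)$-fits $U'$ at every $y\in(a,b)$.*

*Proof.* Let the band be $[jB,(j+1)B]$. By (4), $\Delta g(x-1)\ge jB-2rB$ and $\Delta g(x)\le(j+1)B+2rB$. By (2), every slope of $g$ in the cell is then within $(2r+2)B$ of every number in the band. This gives the two slope conditions at $y$. It also gives
$$U(y)-g(y)\le U(x)-g(x)+(2r+2)Bw.$$
Since $U'(y)-U(y)\le Bw$, we obtain
$$U'(y)-g(y)\le\big(r(r+2)+2r+3\big)Bw=(r+1)(r+3)Bw.\qquad\square$$

**Compressing a cell.** The next lemma is the main step. It simplifies a cell so that every feature that is not inherited has a higher rank than some old feature inside the cell.

A *dyadic interval* has the form $[q2^i,(q+1)2^i]$ with integers $q$ and $0\le i\le k$. We will need to find, in constant time, an integer that maximizes $\nu$ on a given subinterval of a band. Since $\nu$ has period $B$, a standard range-maximum table on $\{0,\dots,B\}$ does this. It is built once, in $O(B\log B)$ time.

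**Lemma 5.** *Let $U$ be sound for $\mathcal G$, and let $[a,b]$ be a cell of $U$. There is a profile $U'$ that is sound for $\mathcal G$, equals $U$ outside $(a,b)$, has at most five pieces in $[a,b]$, and satisfies $U'\ge U-w$. It can be computed in time linear in the number of pieces of $U$ in the cell.*

*Proof.* We may assume $b-a\ge2$. In each construction below, the slopes of $U'$ in the cell stay in the band of the cell, so Lemma 4 applies.

*Case 1: $(a,b)$ contains no concave point.* Then $U$ is convex on $[a,b]$. Choose $x_0\in(a,b)$ of minimum rank, say $k+2+i$.

If $i=k$, no two consecutive steps have slopes strictly inside the band. By convexity, $U$ has at most three pieces in the cell, and we take $U'=U$.

If $i<k$, choose a dyadic interval $[\lambda^-,\lambda^+]$ of length $2^{i+1}$ in the band that contains $(U(b)-U(a))/(b-a)$. On $[a,b]$ put
$$U'(x)=\max\{U(x),\ U(a)+\lambda^-(x-a),\ U(b)-\lambda^+(b-x)\}.$$
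This function is convex, is at least $U$, and agrees with $U$ at $a$ and $b$. Its first slope is at least $\lambda^-$ and its last slope is at most $\lambda^+$. Hence all its slopes lie in $[\lambda^-,\lambda^+]$.

By convexity, no peak of $U'$ is contained in $(a,b)$, so all peaks are inherited. So are all points at which $U'=U$. Any other point $y$ lies on one of the two lines. That line is nowhere above $U'$ in the cell, so its slope lies in $[\Delta U'(y-1),\Delta U'(y)]$. This slope is divisible by $2^{i+1}$, and so $y$ has rank at least $k+3+i$. By Lemma 4, $x_0$ is a parent of $y$.

To count the pieces, note that every point of $(a,b)$ has rank at least $k+2+i$ in $U'$. Let $\sigma$ be the midpoint of $[\lambda^-,\lambda^+]$. Neither $(\lambda^-,\sigma)$ nor $(\sigma,\lambda^+)$ contains a multiple of $2^i$, so neither contains the slopes of two consecutive steps. By convexity there are at most five pieces.

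In the remaining two cases, $(a,b)$ contains a concave point. Define
$$\theta^-=\min_{a\le x<b}\frac{U(b)-U(x)}{b-x},\qquad \theta^+=\max_{a<x\le b}\frac{U(x)-U(a)}{x-a}.$$
Both numbers lie in the band, and $\theta^-\le\theta^+$. Let $[\lambda^-,\lambda^+]$ be a shortest dyadic interval in the band that contains both. On $[a,b]$, the profile $U$ is bounded above by each of the lines
$$\ell^+(x)=U(a)+\lambda^+(x-a),\qquad \ell^-(x)=U(b)-\lambda^-(b-x).$$

*Case 2: $\lambda^+-\lambda^-\ge2$.* By minimality, the midpoint $\sigma$ satisfies $\theta^-<\sigma<\theta^+$. Consequently
$$H=\max_{a\le x\le b}\big(U(x)-\sigma x\big)$$
is attained at neither $a$ nor $b$. A maximal interval $I$ of maximizers is therefore a $\sigma$-peak of $U$ contained in $(a,b)$. Let $r=k-\nu(\sigma)\le k$ be its rank. On $[a,b]$ put
$$U'(x)=\min\{\ell^+(x),\ \sigma x+H,\ \ell^-(x)\}.$$
This function is concave, is at least $U$, and agrees with $U$ at $a$, at $b$ and on $I$. Its slopes lie in $[\lambda^-,\lambda^+]$. It has at most five pieces: one for each line, and at most two single steps on which lines cross.

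Points outside $(a,b)$ are inherited. Points inside have rank at least $k+1\ge r+1$, so $I$ is their parent by Lemma 4.

Now consider a $\lambda$-peak of $U'$ that is not inherited. Then $U'>U$ on all of it, so it lies in $(a,b)$ and $\lambda^-<\lambda<\lambda^+$. Moreover $\lambda\ne\sigma$, because by concavity a $\sigma$-peak in $(a,b)$ would contain $I$. Every integer strictly inside a dyadic interval, other than its midpoint, has a smaller value of $\nu$ than the midpoint. Hence $B\nmid\lambda$, so (S1) is unaffected, and the peak has rank at least $r+1$. By Lemma 4, $I$ is its parent.

*Case 3: $\lambda^+-\lambda^-=1$.* Let $[a,a']$ be the longest initial part of the cell whose steps have slope $\lambda^+$. Let $[b',b]$ be the longest final part whose steps have slope $\lambda^-$. Either part may have no steps, and $a'\le b'$. If $a'=b'$, take $U'=U$. Otherwise change $U$ only on $[a',b']$, where we put
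$$U'(x)=\max\{U(a')+\lambda^-(x-a'),\ U(b')-\lambda^+(b'-x)\}.$$
We have $U(a')=\ell^+(a')$, $U(b')=\ell^-(b')$ and $U\le\min\{\ell^+,\ell^-\}$. It follows that $U'$ agrees with $U$ at $a'$ and $b'$, and that
$$U(x)-U'(x)\le x-a'\le w\qquad(a'\le x\le b').$$
On $[a',b']$ the function $U'$ is convex with slopes in $\{\lambda^-,\lambda^+\}$. It thus has at most four pieces in the cell.

Since $U\le\ell^+$ and $a'$ is maximal, $\Delta U(a')\le\lambda^-$. Similarly, $\Delta U(b'-1)\ge\lambda^+$. Hence $U'\ge U$ at $a'+1$ and at $b'-1$, and every feature disjoint from $(a',b')$ is inherited.

There is no concave point of $U'$ in $(a',b')$. A peak that meets $(a',b')$ must therefore contain $[a',b']$. In that event $U'$ is linear on $[a',b']$ and coincides there with $\ell^+$ or $\ell^-$. Then $U'\ge U$ everywhere, and this peak too is inherited.

Finally, the points of $(a',b')$ have rank at least $k+2$ in $U'$. A concave point of $U$ in $(a,b)$ has rank $k+1$, so it is their parent by Lemma 4.

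For the running time, $\theta^-$, $\theta^+$ and $H$ are attained at endpoints of pieces or of the cell. All interior points of a piece have the same rank. In Case 2, $\sigma$ is the integer in $(\theta^-,\theta^+)$ that maximizes $\nu$, and Case 3 occurs when this interval contains no integer. A constant number of scans therefore suffices. □

Let $\mathrm{Compress}(U)$ be the result of partitioning by Lemma 3 and then applying Lemma 5 to the cells one after another. A change in one cell does not affect the steps of any other cell. Thus Compress preserves soundness, lowers no value by more than $w$, and returns a profile with $O(R)$ pieces.

---

**Algorithm 1** Compressed Dynamic Program

**Input:** an instance of (3) with source $s$ and sink $t$.

1. Set $U_t\leftarrow\phi$.
2. For each vertex $u\ne t$ in reverse topological order, and for each arc $e=(u,v)$, set
$$U_u\leftarrow\mathrm{Compress}\big(\max\{U_u,\ U_v(\cdot+\bar c_e)+\omega_e\}\big).$$
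For the first arc leaving $u$, omit $U_u$ from the maximum. Store the input and output of each operation.
3. Starting from the point $0$ of $U_s$, follow parents back to $U_t$, and record the arc of every shift that is passed.

**Output:** the recorded path $\hat\pi$.

---

**Proposition 1.** *Let $\phi$ be admissible, and let the DAG have $m'\le B$ arcs. Given the range-maximum table, Algorithm 1 runs in $O(m'R)$ time, and*
$$\Phi(\hat\pi)\ge\max_\pi\Phi(\pi)-(2k+3)^2Bw.$$

*Proof.* By Lemmas 2 and 5, $U_u$ is sound for the family of translates $g_\pi$ of paths from $u$ to $t$. Each shift, maximum and compression takes $O(R)$ time.

The proofs of these lemmas name a parent for every feature. For a shift, we use the corresponding feature of the unshifted profile. Under a maximum, one scan finds the parent. Under Compress, we undo the cells in reverse order. For each cell, the parent is either the feature named in Lemma 5 or the point or interval of equality given by Lemma 1. It can be found by scanning the old and new pieces of that cell only. Hence step 3 also takes $O(m'R)$ time.

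The feature of $U_t$ reached in step 3 has the witness $\phi$. Reading the chain of parents in the opposite direction shows that $g_{\hat\pi}$ is a witness for the point $0$ of $U_s$. This point has rank at most $2k+2$, so
$$\Phi(\hat\pi)=g_{\hat\pi}(0)\ge U_s(0)-(2k+2)(2k+4)Bw.$$
At most $m'\le B$ compressions take place at the vertices of any $s$–$t$ path $\pi$, and each loses at most $w$. Therefore $U_s(0)\ge\Phi(\pi)-Bw$. Combining the two inequalities proves the claim. □

## 4 Bounding $z^*$ and $P^*$

To reduce (1) to (3), we need to know $C^*=z^*/P^*$ within a constant factor. Running the DP on the whole graph for every candidate would be too slow. We show that each arc matters for only $O(\log(1/\epsilon))$ candidate values of $P^*$.

Let $\alpha(v)$ and $\beta(v)$ be the largest probabilities of an $s$–$v$ path and of a $v$–$t$ path. For $e=(u,v)$, the largest probability of an $s$–$t$ path through $e$ is
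$$\gamma_e=\alpha(u)\,p_e\,\beta(v).$$
Two passes through $G$ compute all these numbers. The following bounds are those of Goldberg and Poss (2020, Propositions 3 and 4), in a form that can be evaluated in $O(m)$ time.

**Proposition 2.** *The number $z_{LB}=\max_{e\in E}c_e\gamma_e$ satisfies $z_{LB}\le z^*\le n\,z_{LB}$.*

*Proof.* A most reliable path through $e$ has value at least $c_e\gamma_e$. Also $z^*=\sum_{e\in\pi^*}c_eP^*\le\sum_{e\in\pi^*}c_e\gamma_e$. □

Cover $\bigcup_e[\gamma_e/4,\gamma_e]$ from left to right by intervals $[Q,2Q)$, each starting at the smallest point not yet covered. Let $\mathcal Q$ be the set of their left endpoints. Consecutive elements of $\mathcal Q$ differ by a factor of at least two, so $|\mathcal Q|\le3m$. Put $\eta=\epsilon/4$, and for $Q\in\mathcal Q$ let
$$E_Q=\{e\in E:Q\le\gamma_e\le2Q/\eta^2\}.$$

The DAG $G_Q$ has a source $s'$, a sink $t'$, and two copies $v^1,v^2$ of each endpoint $v$ of an arc in $E_Q$. For every $e=(u,v)\in E_Q$ it contains

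* arcs $(u^1,v^1)$ and $(u^2,v^2)$ with the profit and probability of $e$;
* an arc $(u^1,v^2)$ with the same data, provided that $\gamma_e\le8Q$;
* arcs $(s',u^1)$ and $(v^2,t')$ with profit zero and probabilities $\alpha(u)$ and $\beta(v)$, respectively.

**Proposition 3.**

*(i) Each $G_Q$ has at most $5m$ arcs. Together these graphs have $O(m\log(1/\epsilon))$ arcs, and they can be built in $O(m\log(m/\epsilon))$ time.*

*(ii) Every $s'$–$t'$ path in $G_Q$ has probability at most $8Q$. It expands to an $s$–$t$ path in $G$ with the same probability and at least the same profit.*

*(iii) Some $Q\in\mathcal Q$ satisfies $Q\le P^*<2Q$. For this $Q$, the graph $G_Q$ has an $s'$–$t'$ path $\pi^\circ$ with $P(\pi^\circ)\ge P^*$ and $(1-\epsilon/2)C^*\le C(\pi^\circ)\le C^*$.*

*Proof.* (i) An arc $e$ belongs to $E_Q$ only if $\eta^2\gamma_e/2\le Q\le\gamma_e$. This allows $O(\log(1/\epsilon))$ values of $Q$. Once the arcs are sorted by $\gamma_e$, the sets $E_Q$ are contiguous ranges that can be found in one sweep.

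(ii) Replace the first and last arcs by most reliable paths in $G$. The resulting walk is a path because $G$ is acyclic. It contains an arc with $\gamma_e\le8Q$, since only such arcs lead from the first copy to the second.

(iii) Write $\pi^*=(e_1,\dots,e_q)$, and let $C_i$ be the profit of its first $i$ arcs. We claim that for $\theta>0$,
$$C_i\ge\theta C^*\ \text{ and }\ C^*-C_{i-1}\ge\theta C^*\quad\Longrightarrow\quad P^*\le\gamma_{e_i}\le P^*/\theta^2.\tag{5}$$
The lower bound is immediate. For the upper bound, replace the part of $\pi^*$ before $e_i$ by a most reliable path. At least a fraction $\theta$ of the profit remains, so by optimality the probability of that part grows by a factor of at most $1/\theta$. The same argument applies to the part after $e_i$. Multiplying the two estimates gives (5).

Let $i_1\le i_2\le i_3$ be the first indices at which $C_i$ reaches $\eta C^*$, $C^*/2$ and $(1-\eta)C^*$, respectively. Applying (5) to $i_2$ with $\theta=1/2$ gives $P^*\in[\gamma_{e_{i_2}}/4,\gamma_{e_{i_2}}]$. Hence the required $Q$ exists, and $\gamma_{e_{i_2}}\le8Q$. Applying (5) with $\theta=\eta$ shows that $e_{i_1},\dots,e_{i_3}\in E_Q$.

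Let $\pi^\circ$ go from $s'$ along these arcs to $t'$, changing copies at $e_{i_2}$. Its probability is at least $P^*$, and its profit is $C_{i_3}-C_{i_1-1}\ge(1-2\eta)C^*$. □

**Normalizing the probabilities.** Discard each $G_Q$ that has no $s'$–$t'$ path. In the others, delete the vertices that cannot reach $t'$. Let $\beta_Q(v)$ be the largest probability of a $v$–$t'$ path in $G_Q$. For each arc $e=(u,v)$ of $G_Q$, put
$$\tilde p_e=p_e\,\beta_Q(v)/\beta_Q(u)\le1.$$
Along an $s'$–$t'$ path $\pi$, these numbers multiply to $P(\pi)/\beta_Q(s')$. For $\pi^\circ$ this product is at least $1/8$ by Proposition 3. We therefore delete all arcs with $\tilde p_e<1/8$. The path $\pi^\circ$ survives, and every vertex can still reach $t'$ along arcs with $\tilde p_e=1$. From now on, $G_Q$ denotes the reduced graph.

## 5 Approximation Scheme

**Discretizing the logarithm.** Define $\psi:\mathbb R\to\mathbb R$ by $\psi(1)=0$ and
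$$\psi'(y)=\begin{cases}32&y\le1/32,\\ 1/y&1/32\le y\le2,\\ 1-y/4&2\le y\le4,\\ 0&y\ge4.\end{cases}$$
This function is concave and nondecreasing. Its derivative is $1024$-Lipschitz and decreases at rate at least $1/4$ on $[1/32,4]$. Moreover,
$$\psi(y)=\ln y\ \text{ on }[1/32,2],\qquad \psi(y)\le\ln\max\{y,1/32\}\ \text{ for all }y.\tag{6}$$

With no attempt to optimize constants, set
$$k=\lceil\log_2(5m)\rceil,\qquad B=2^k,\qquad K=\lceil k/\sqrt\epsilon\,\rceil,\qquad N=32K,$$
$$w=BK,\qquad X=4096\,wK,\qquad L=4X,\qquad T=BXK=4096\,BwK^2.$$
Then $R=N+L/w=O(K)$. We scale arguments by $X$ and values by $T$.

For $j=0,\dots,N$, let $y_j\in[1/32,4]$ satisfy $\psi'(y_j)=j/K$, and let $\tau_j$ be the tangent to $\psi$ at $y_j$. The line $x\mapsto T\tau_j(x/X)$ has slope $jB$. Choose an integer $h_j$ within $1$ of $T\tau_j(0)$, and define
$$\phi(x)=\min_{0\le j\le N}(jBx+h_j).$$

**Lemma 6.** *The function $\phi$ is an admissible profile, and*
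$$-\frac1T\le\frac{\phi(x)}T-\psi(x/X)\le\frac1{K^2}+\frac1T.$$

*Proof.* All tangents lie above $\psi$, and outside $[1/32,4]$ one of them equals $\psi$. For $y$ in this interval, choose $j$ with $|\psi'(y)-j/K|\le1/(2K)$. Then $|y-y_j|\le2/K$, and so $\tau_j(y)-\psi(y)\le1/K^2$. Rounding the intercepts contributes at most $1/T$. This proves the inequalities.

Let $i\ne j$ and $d=|i-j|/K$. A nonnegative function $f$ on $\mathbb R$ with $\kappa$-Lipschitz derivative satisfies $f\ge(f')^2/(2\kappa)$. Applying this to $\tau_i-\psi$ at $y_j$ gives $\tau_i(y_j)-\tau_j(y_j)\ge d^2/2048$. For $|y-y_j|\le w/X=1/(4096K)$ it follows that
$$\tau_i(y)-\tau_j(y)\ge\frac{d^2}{2048}-\frac d{4096K}\ge\frac1{4096K^2}=\frac{Bw}T>\frac2T.$$
Thus line $j$ attains the minimum in $\phi$ at all integers within distance $w$ of $Xy_j$. These integers are positive and span at least $w$ steps. Taking $j=0$ shows that $\phi$ is constant from $L$ on. Finally, $\phi$ is concave and has at most $2N+1$ pieces, which are found by intersecting consecutive lines. □

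---

**Algorithm 2** Approximation Scheme Given an Estimate of $z^*$

**Input:** $G,c,p,\epsilon$ and a number $\zeta>0$.

1. Build the graphs $G_Q$, the profile $\phi$ and the range-maximum table.
2. For each $G_Q$, put $S=\zeta/Q$. For each of its arcs, put $\bar c_e=\lfloor Xc_e/S\rfloor$ and choose an integer $\omega_e$ within $1$ of $T\ln\tilde p_e$. Run Algorithm 1 to obtain a path $\hat\pi_Q$.
3. Select a path $\hat\pi_Q$ with the largest value $z(\hat\pi_Q)$, computed in $G_Q$ from the unrounded data $c$ and $p$.

**Output:** its expansion to an $s$–$t$ path of $G$.

---

The next proposition shows that an estimate within a factor of two is enough.

**Proposition 4.** *Algorithm 2 returns an $s$–$t$ path in $O(\epsilon^{-1/2}m\log m\log(1/\epsilon))$ time. If $\zeta\le z^*\le2\zeta$, the value of this path is at least $(1-\epsilon)z^*$.*

*Proof.* By Propositions 1 and 3(i), the calls to Algorithm 1 take $O(mK\log(1/\epsilon))$ time in total. Logarithms are needed only for arguments in $[1/32,2]$, with absolute error at most $1/(2T)$. A power series gives each of them in $O(\log T)=O(\log(m/\epsilon))$ operations. This is $O(K)$ for each arc of each $G_Q$, and $O(K\log(m/\epsilon))$ for all intercepts of $\phi$. These costs and the rest of step 1 are within the stated bound.

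Suppose that $\zeta\le z^*\le2\zeta$, and take $Q$ and $\pi^\circ$ from Proposition 3(iii). For an $s'$–$t'$ path $\pi$ in $G_Q$, let
$$\Psi(\pi)=\psi(C(\pi)/S)+\ln\big(P(\pi)/\beta_Q(s')\big).$$
The path has at most $B$ arcs. Rounding its profits lowers the argument of $\psi$ by at most $B/X$, and hence lowers the value of $\psi$ by at most $32B/X=1/(128K^2)$. Rounding the logarithms and the intercept contributes at most $(B+1)/T\le1/(4096K^2)$ in either direction. Lemma 6 thus gives
$$-\frac{0.01}{K^2}\le\frac{\Phi(\pi)}T-\Psi(\pi)\le\frac{1.01}{K^2}.$$
Write $\hat\pi=\hat\pi_Q$. By Proposition 1 and $k\ge3$,
$$\Psi(\pi^\circ)-\Psi(\hat\pi)\le\frac1{K^2}\left(1.02+\frac{(2k+3)^2}{4096}\right)\le\frac{k^2}{4K^2}\le\frac\epsilon4.\tag{7}$$

Since $C^*=z^*/P^*\in[S/2,2S]$, we have $C(\pi^\circ)/S\in[1/4,2]$. Exponentiating (7) and using (6) yields
$$\max\{C(\hat\pi),S/32\}\,P(\hat\pi)\ge e^{-\epsilon/4}z(\pi^\circ)\ge e^{-\epsilon/4}(1-\epsilon/2)z^*\ge(1-\epsilon)z^*.$$
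By Proposition 3(ii), $(S/32)P(\hat\pi)\le\zeta/4<(1-\epsilon)z^*$. The maximum on the left is therefore $C(\hat\pi)$, and $z(\hat\pi)\ge(1-\epsilon)z^*$. Neither the selection in step 3 nor the expansion lowers this value. □

Computing the estimate with the same algorithm gives the main result.

**Theorem 1.** *For DAGs with nonnegative profits and $0<\epsilon\le1/2$, a path of value at least $(1-\epsilon)z^*$ for problem (1) can be found deterministically in time*
$$O\!\left(m\log^2m+\frac{m\log m\,\log(1/\epsilon)}{\sqrt\epsilon}\right).$$

*Proof.* Run Algorithm 2 with accuracy $1/2$ for the estimates $2^iz_{LB}$, $i=0,\dots,\lfloor\log_2n\rfloor$. This takes $O(m\log^2m)$ time. By Proposition 2, one of these estimates meets the condition of Proposition 4. Hence the best value $\zeta$ found satisfies $\zeta\le z^*\le2\zeta$. Run Algorithm 2 once more, with this $\zeta$ and accuracy $\epsilon$. □

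As Goldberg and Poss observed, the all-or-nothing subset problem is the special case of a chain that offers, for each item, one arc for taking it and one for skipping it.

**Corollary 1.** *The all-or-nothing subset problem with $n$ items and nonnegative profits has a deterministic FPTAS with running time $O(n\log^2n+\epsilon^{-1/2}n\log n\log(1/\epsilon))$.*

**Discussion.** Up to logarithmic factors, Theorem 1 improves the strongly polynomial bound of Goldberg and Poss by a factor of $mn/\sqrt\epsilon$. It improves their profit-dependent bound by a factor of $n/\sqrt\epsilon$, and it removes the dependence on the profits. Corollary 1 improves their bound of $O(\epsilon^{-1}n^3\log n)$ for subsets.

The product $m/\sqrt\epsilon$ has a counterpart in exact algorithms for subset sum. The following observation combines the reduction of Goldberg and Rudolf (2017) with the parallel composition of instances that Abboud et al. (2022) used for bicriteria paths.

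**Proposition 5.** *Consider a collection of nonempty subset sum instances with $M$ positive integers in total and positive integer targets at most $D$. There is a DAG with $O(M)$ arcs in which, for $\epsilon=1/(16D^2)$, every $(1-\epsilon)$-approximate path describes a solution of one of the instances, provided that some instance has a solution.*

*Proof.* For an instance with target $D_i$, build an $s$–$t$ chain whose first arc has profit $0$ and probability $1/D_i$. For each integer $a$ of the instance, append two parallel arcs. One has profit $0$ and probability $1$. The other has profit $a$ and a rational probability $p$ with $|\ln p+a/D_i|\le1/(32MD^2)$.

If a path selects integers with sum $yD_i$, then $\ln z$ is within $1/(32D^2)$ of $\ln y-y$. The latter equals $-1$ when $y=1$. Otherwise $|y-1|\ge1/D$, and it is at most $-1-1/(4D^2)$. An approximate path loses at most $-\ln(1-\epsilon)\le1/(8D^2)$ in $\ln z$. The claim follows because $1/8+2/32<1/4$. □

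On these graphs, Theorem 1 takes $\tilde O(MD)$ time. Up to logarithmic factors, this is the cost of solving every instance by the DP of Bellman (1957), and a polynomial improvement of Theorem 1 would beat that cost. We do not claim a lower bound. The hardness result of Abboud et al. for such collections assumes the Strong Exponential Time Hypothesis, and the weaker Exponential Time Hypothesis has recently been reported to be false; see MIT Hardness Group et al. (2026).

## 6 Conclusion

We have shown that maximum probabilistic all-or-nothing paths in DAGs with nonnegative profits can be approximated within a factor of $1-\epsilon$ in $\tilde O(m/\sqrt\epsilon)$ operations, regardless of the magnitudes of the data. The gain comes from charging compression errors to a logarithmic number of ranks rather than to the arcs of a path.

The constants in our analysis are large, and we have not tested the scheme computationally. It remains open whether the logarithmic factors in $m$ can be removed. It also remains open whether the subset problem admits a bound of the form $\tilde O(n+\epsilon^{-1/2})$.

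## References

Amir Abboud, Karl Bringmann, Danny Hermelin, and Dvir Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1):6:1–6:22, 2022.

Vikrant Ashvinkumar. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337, 2026.

Vikrant Ashvinkumar, Aaron Bernstein, and Adam Karczmarz. Faster approximation algorithms for restricted shortest paths in directed graphs. In *Proceedings of SODA*, pages 5263–5277, 2025.

Richard Bellman. *Dynamic Programming*. Princeton University Press, 1957.

Karl Bringmann and Vasileios Nakos. A fine-grained perspective on approximating Subset Sum and Partition. In *Proceedings of SODA*, 2021.

Noam Goldberg and Michael Poss. Maximum probabilistic all-or-nothing paths. *European Journal of Operational Research*, 283(1):279–289, 2020.

Noam Goldberg and Gabor Rudolf. On the complexity and approximation of the maximum expected value all-or-nothing subset. arXiv:1706.07406, 2017. Journal version in *Discrete Applied Mathematics*.

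Nir Halman and Giacomo Nannicini. Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. arXiv:1811.11680, 2018.

Refael Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17(1):36–42, 1992.

Hans Kellerer, Renata Mansini, Ulrich Pferschy, and Maria Grazia Speranza. An efficient fully polynomial approximation scheme for the Subset-Sum Problem. *Journal of Computer and System Sciences*, 66(2):349–370, 2003.

Dean H. Lorenz and Danny Raz. A simple efficient approximation scheme for the restricted shortest path problem. *Operations Research Letters*, 28(5):213–219, 2001.

MIT Hardness Group, Josh Brunner, Erik D. Demaine, Fabian Frei, Timothy Gomez, Markus Hecher, Jeffery Li, and Jayson Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

Günter Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.
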